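\documentclass[preprint,authoryear,12pt]{elsarticle}
\usepackage{amsmath,amssymb,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newproof{proof}{Proof}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\E}{\operatorname{E}}
\renewcommand{\Pr}{\operatorname{P}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\1}{\bm{1}}
\newcommand{\X}{\bm{X}}
\newcommand{\V}{\bm{V}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\vv}{\bm{v}}
\newcommand{\w}{\bm{w}}
\newcommand{\av}{\bm{a}}
\newcommand{\ev}{\bm{e}}
\newcommand{\Hc}{\mathcal{H}_p}
\newcommand{\Gc}{\mathcal{G}_p}
\newcommand{\simplex}{\Delta_{p-1}}
\newcommand{\at}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{frontmatter}
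\title{Near-minimax estimation of spectral functionals of multivariate extreme-value copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Under an extreme-value copula, probabilities of extreme events are governed by integrals with respect to the spectral measure. For $n$ independent observations from a $p$-variate extreme-value distribution with known margins, the minimax risk of estimating such an integral is determined for every bounded measurable integrand, every $n$ and every $p$, up to a universal multiple of $\log^{3/2}(np)$. The risk depends on how far the integrand is from being additive under componentwise maxima. After removal of a linear term, it is attained to within the same factor by one explicit signed measure built from pairs of observations. For the rate at which at least $k$ of the $p$ variables are extreme, the logarithms are removed. In particular, the joint tail dependence coefficient of all $p$ variables has minimax rate $n^{-1/2}$ in every dimension. With unknown margins its rate is $\min\{1,(n^{-1}\log p)^{1/2}\}$, attained by a rank-based estimator. Finally, shape constraints are shown to have a price. In dimension two with known margins, for the spectral masses of Borel subsets of the middle third of the simplex, the best worst-case rate of a nonnegative estimator is $n^{-1/3}$, while the signed estimator achieves $n^{-1/2}\log n$.
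\end{abstract}
\end{frontmatter}

\section{Introduction}
\label{s:intro}

Extreme-value copulas describe the dependence between the maxima of several variables. One usually fits such a copula in order to assess a rare event, such as a flood at many sites at once, a large portfolio loss or the failure of a structure \citep{CT94}. In this paper we ask how accurately each such quantity can be estimated when no parametric model is assumed, and whether a single estimator serves for all of them.

Let $\X_1,\ldots,\X_n$ be independent copies of a random vector $\X=(X_1,\ldots,X_p)$ with an extreme-value copula, where $n,p\ge2$. Except in Theorem~\ref{thm:rank}, the margins are known, and we standardize them to the unit Fr\'echet distribution. Then
\begin{equation}
\label{eq:model}
 \Pr(\X\le\x)=\exp\Bigl\{-\int_{\simplex}\max_j(v_j/x_j)\,H(\dd\vv)\Bigr\},\qquad \x\in(0,\infty)^p .
\end{equation}
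The \emph{spectral measure} $H$ ranges over the set $\Hc$ of all Borel measures on the unit simplex $\simplex$ such that $\int v_j\,H(\dd\vv)=1$ for every $j$. No smoothness will be required of $H$.

Put $\EE=[0,\infty)^p$, and let $\Gc$ be the set of Borel functions $g:\EE\to\RR$ that are homogeneous of order one and bounded on $\simplex$. Every bounded Borel function on $\simplex$ extends uniquely to an element of $\Gc$. Our targets are the \emph{spectral functionals}
\[
 H(g)=\int_{\simplex}g\,\dd H,\qquad g\in\Gc .
\]
If $g$ is continuous and nonnegative, then $u\Pr\{g(\X)>u\}\to H(g)$ as $u\to\infty$ \citep[Chapter~5]{R87}. The choice $g(\x)=\max_j w_jx_j$ gives the Pickands dependence function $A(\w)$, and indicator functions on $\simplex$ give the measure $H$ itself.

The function $A$ can be estimated at the rate $n^{-1/2}$ by the methods of \citet{P81} and \citet{CFG97}. Rank-based versions were analysed by \citet{GS09} for $p=2$ and by \citet{GS12} for general $p$. Following \citet{FGS08}, the latter authors project their estimate onto the Pickands functions of discrete spectral measures, and so obtain an estimate of $H$ as well. Accuracy for $A$, however, does not transfer readily to other functionals. For instance, the joint tail dependence coefficient $\int\min_jv_j\,H(\dd\vv)$ is an alternating combination of $2^p-1$ values of $A$.

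Direct estimators of $H$ retain the observations above a high threshold \citep{EHP01,ES09,CJLSS23}. They apply in the whole domain of attraction, at the cost of a bias; see \citet{FHM15} for bias correction and \citet{BCEV26} for inference on many low-dimensional margins in high dimensions. In that setting, minimax rates are known for the stable tail dependence function \citep{DH98} and for linear factor models \citep{ZBMNW23}. Recovering $H$ from \eqref{eq:model} is an analogue for maxima of decompounding \citep{BG03}, with infinite intensity. For linear functionals in convex models, minimax rates are described by a modulus of continuity \citep{DL91}; see \citet{PW19} for extensions. The model \eqref{eq:model} is not convex, and we are not aware of a published description of its minimax risks for general $g$.

In Section~\ref{s:estim} we define a signed measure $\hat H_n$. Section~\ref{s:minimax} contains the main result: an expression for the minimax risk of every spectral functional, which is attained by $\hat H_n$ after a linear correction. Both statements hold up to powers of $\log(np)$, with constants that do not depend on the functional or the dimension. For failure rates of coherent systems, Section~\ref{s:systems} gives bounds without logarithms and treats unknown margins. In Section~\ref{s:shape} we show that the negative part of $\hat H_n$ cannot be dispensed with. The proofs are collected in the Appendix.

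We write $|\x|=\sum_j|x_j|$ and $\|\x\|=\max_j|x_j|$, and $\x\vee\y$ is the componentwise maximum. The vector $\1_B$ is the indicator of $B\subset\{1,\ldots,p\}$, and $\ev_j=\1_{\{j\}}$. For $s\in(0,1)$, put $\bar s=1-s$. The letter $K$ denotes a positive universal constant whose value may change between occurrences, and
\[
 L=\log(np).
\]

\section{A signed estimator of the spectral measure}
\label{s:estim}

For a finite signed measure $\sigma$ on $\simplex$, let $\mu_\sigma$ be the image of $r^{-2}\dd r\,\sigma(\dd\vv)$ under $(r,\vv)\mapsto r\vv$. The vector $\X$ can be realized as the componentwise maximum of the points of a Poisson process with intensity $\mu_H$ \citep[Chapter~5]{R87}. The difficulty in estimating $H$ is that one point at $\x\vee\y$ has the same effect on $\X$ as two points at $\x$ and $\y$. For a function $g$, the difference between these two explanations is
\begin{equation}
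\label{eq:D}
 Dg(\x,\y)=g(\x)+g(\y)-g(\x\vee\y).
\end{equation}

The same expression yields an estimator. Let $\X'$ be an independent copy of $\X$. By max-stability, $s\X\vee\bar s\X'$ has the law of $\X$. If $g(\x)=\max_jw_jx_j$, then $Dg(s\X,\bar s\X')$ is the minimum of two independent Fr\'echet variables, with expectation $H(g)(-s\log s-\bar s\log\bar s)$. The last factor has integral $1/2$ over $(0,1)$. For arbitrary $g\in\Gc$, we therefore put $T=(np)^2$ and
\begin{align}
\label{eq:Hhat}
 \hat H_n(g)&=\binom n2^{-1}\sum_{1\le i<l\le n}h(\X_i,\X_l),\\
\label{eq:h}
 h(\x,\y)&=2\int_0^1Dg(s\x,\bar s\y)\,\1(\|s\x\vee\bar s\y\|\le T)\,\dd s .
\end{align}
This defines a finite signed measure $\hat H_n$ on $\simplex$. There is no threshold or bandwidth to select. The truncation at $T$ only serves to control moments, and it is inactive with probability at least $1-1/(np)$.

The construction compares the tail of $g(\X)$ with itself at different scales. In this respect it resembles the bias correction of \citet{FHM15}. Here the comparison is made within each pair of observations, and that is what keeps the variance small.

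\section{Minimax estimation of spectral functionals}
\label{s:minimax}

The minimax risk of the functional associated with $g\in\Gc$ is
\[
 R_n(g)=\inf_{\hat\theta}\sup_{H\in\Hc}\E|\hat\theta(\X_1,\ldots,\X_n)-H(g)| ,
\]
where the estimator $\hat\theta$ may be tailored to $g$. To describe this risk, we measure the size of $Dg$. For a Borel function $G$ on $\EE^2$ that is homogeneous of order one, put
\begin{equation}
\label{eq:norm}
 \|G\|_H^2=\int_{\simplex}\int_{\simplex}\int_0^\infty G(\vv,t\vv')^2\,\frac{\dd t}{t^2}\,H(\dd\vv)\,H(\dd\vv').
\end{equation}
For $\av\in\EE$, let $G_{\av}(\x,\y)=\{|Dg(\x,\y)|-\av\cdot(\x+\y)\}_+$, and define
\begin{equation}
\label{eq:omega}
 \omega_n(g)=\sup_{H\in\Hc}\,\inf_{\av\in\EE}\,\bigl\{|\av|+n^{-1/2}\|G_{\av}\|_H\bigr\}.
\end{equation}
This number is finite, since $G_{\av}=0$ once all coordinates of $\av$ are large enough.

Linear functionals are known exactly, because of the moment constraints on $H$. We remove them as follows. Put $\gamma(g)=\sup_{\x\in[0,1]^p}|g(\x)|$ and write
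\[
 g^\circ(\x)=g(\x)-\w\cdot\x,
\]
where $\w\in\RR^p$ is chosen to minimize $\gamma(g^\circ)$. The vector $\w$ depends on $g$ only, and $H(g)=H(g^\circ)+\sum_jw_j$.

\begin{theorem}
\label{thm:main}
Consider the model \eqref{eq:model}, with known margins. For all $n,p\ge2$ and all $g\in\Gc$, the following statements hold.
\begin{itemize}
\item[(i)] $\sup_{H\in\Hc}\E|\hat H_n(g)-H(g)|\le KL\,\omega_n(g)$.
\item[(ii)] The minimax risk satisfies
\[
 K^{-1}L^{-1/2}\,\omega_n(g^\circ)\le R_n(g)\le KL\,\omega_n(g^\circ).
\]
The maximal risk of $\hat H_n(g^\circ)+\sum_jw_j$ is at most $KL^{3/2}R_n(g)$.
\item[(iii)] The signed measure $\hat H_n^{\mathrm c}=\hat H_n+\sum_j(1-\int v_j\,\dd\hat H_n)\,\delta_{\ev_j}$, which does not depend on $g$, satisfies
\[
 \sup_{H\in\Hc}\E|\hat H^{\mathrm c}_n(g)-H(g)|\le K(L^{3/2}+pL)\,R_n(g).
\]
\end{itemize}
\end{theorem}

Up to logarithmic factors and the linear correction, $\hat H_n$ thus plays the role that the empirical measure plays in direct sampling: it is optimal for each linear functional separately. The lower bound remains valid when the margins are unknown. We do not know the best possible powers of $L$.

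The idea of the lower bound is to perturb $H$ by replacing pairs of points $\x,\y$ by their maximum. Such a perturbation changes $H(g)$ by an integral of $Dg$. Its effect on the data is felt only through the second Wiener--It\^o chaos of the Poisson process, and this leads to the norm \eqref{eq:norm}. The perturbation violates the moment constraints. We restore them at a cost that does not grow with $p$ by means of the theorem of \citet{KR83} on nearly additive set functions.

As an illustration, consider $p$ risks $X_j^\xi$ with extreme-value index $\xi\in(0,1)$. The ratio of the tail probability of their average to that of a single risk converges to $H(g_\xi)$, where $g_\xi(\x)=(p^{-1}\sum_jx_j^\xi)^{1/\xi}$; see \citet{BFG06}.

\begin{corollary}
\label{cor:sum}
For $\xi\in(0,1)$ there is a constant $K_\xi$ such that, with known margins and for all $n,p\ge2$,
\[
 K_\xi^{-1}L^{-1/2}\,n^{-\min(\xi,1/2)}\le R_n(g_\xi)\le K_\xi L^{3/2}\,n^{-\min(\xi,1/2)} .
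\]
\end{corollary}

The dimension enters only through $L$. On the other hand, for risks with finite variance, that is for $\xi<1/2$, the diversification effect cannot be estimated at the rate $n^{-1/2}$ uniformly in $H$, even when $p=2$.

\section{Failure rates of coherent systems}
\label{s:systems}

Let $f$ be a nondecreasing map from the subsets of $\{1,\ldots,p\}$ onto $\{0,1\}$. We think of a system that fails when the set $B$ of its overloaded components satisfies $f(B)=1$. Put $g_f(\x)=\int_0^\infty f(\{j:x_j>u\})\,\dd u$. The \emph{failure rate} of the system is
\[
 \chi_f=H(g_f)=\lim_{u\to\infty}u\Pr\bigl[f(\{j:X_j>u\})=1\bigr].
\]

Two characteristics of $f$ will matter. Let $W$ be the largest cardinality of the complement of a maximal set $B$ with $f(B)=0$, and let
\[
 M=\min\{|\av|:\av\in\EE,\ f(B)\le\av\cdot\1_B\text{ for all }B\}.
\]
Then $1\le M\le W$ and $0\le\chi_f\le M$. For the \emph{$k$-out-of-$p$ system}, which fails when at least $k$ components are overloaded, $M=p/k$ and $W=p-k+1$. Its failure rate is the extremal coefficient if $k=1$ and the joint tail dependence coefficient if $k=p$.

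\begin{theorem}
\label{thm:system}
With known margins, for every system $f$ and all $n,p\ge2$,
\[
 \sup_{H\in\Hc}\E|\hat H_n(g_f)-\chi_f|\le K\,(MW/n)^{1/2}.
\]
For the $k$-out-of-$p$ system, $1\le k\le p$, the minimax risk $R_n(g_f)$ lies between two positive universal multiples of
\[
 \min\biggl\{\frac pk,\ \Bigl(\frac{p\,(p-k+1)}{k\,n}\Bigr)^{1/2}\biggr\}.
\]
\end{theorem}

The rate at which all variables are extreme can thus be estimated to a given absolute accuracy from a number of observations that does not depend on $p$. For the rate at which half of them are extreme, the number must be proportional to $p$.

Suppose now that the margins are continuous but otherwise unknown, as in \citet{GS12}. For ease of notation, let the sample size be $2n$. For $i\le n$, let
\[
 N_{i,j}=1+\#\{l>n:X_{l,j}>X_{i,j}\},
\]
which depends on the data only through the ranks. Put $s_m=\sum_{i=1}^m(n-i+1)^{-1}$ for $0\le m\le n$ and $s_{n+1}=\infty$, and let $\hat S_{i,t}=\{j:s_{N_{i,j}}\le t\}$. Write $Df(B,B')=f(B)+f(B')-f(B\cup B')$ and
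\[
 \hat U(t,t')=\frac1{n(n-1)}\sum_{1\le i\ne l\le n}Df(\hat S_{i,t},\hat S_{l,t'}).
\]
With $\eps=n^{-1}\log(2p)$ and $b=1/(2W)$, define
\begin{equation}
\label{eq:chihat}
 \hat\chi_f=\frac2{nb^2}\sum_{i=1}^n\int_0^bf(\hat S_{i,t})\,\dd t+2\iint_{\eps<t+t'\le b}\frac{\hat U(t,t')}{(t+t')^3}\,\dd t\,\dd t'
\end{equation}
if $\eps<b$, the double integral being over $t,t'>0$. If $\eps\ge b$, put $\hat\chi_f=0$.

\begin{theorem}
\label{thm:rank}
For every system $f$, every extreme-value copula and all continuous margins,
\[
 \E|\hat\chi_f-\chi_f|\le KM\,(n^{-1}W\log p)^{1/2}.
\]
For the joint tail dependence coefficient, the minimax risk with unknown margins lies between two positive universal multiples of $\min\{1,(n^{-1}\log p)^{1/2}\}$.
\end{theorem}

With unknown margins, the joint tail dependence coefficient can therefore be estimated uniformly consistently if and only if $\log p=o(n)$. For other systems we do not claim that the bound is sharp. An analogue of Theorem~\ref{thm:main} for unknown margins remains open.

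\section{Shape-constrained estimators}
\label{s:shape}

The measure $\hat H_n$ need not be nonnegative, and it is tempting to project it onto $\Hc$. For Pickands functions under the $L^2$ norm, projection never increases the error \citep[Section~4]{GS12}. More generally, for a finite list of functionals fixed in advance, a best fit in the maximum norm at most doubles the largest error. However, no projection preserves Theorem~\ref{thm:main} for all functionals at once.

This can be seen already for $p=2$. Identify $\Delta_1$ with $[0,1]$ through the first coordinate and put $J=[1/3,2/3]$. For an estimator $\tilde H$ with values in the finite signed measures, let
\[
 \mathcal R(\tilde H)=\sup_{H\in\mathcal H_2}\ \sup_{B\subset J\text{ Borel}}\E|\tilde H(B)-H(B)| .
\]

\begin{theorem}
\label{thm:shape}
Let $p=2$ and let the margins be known. Then $\mathcal R(\hat H_n)\le Kn^{-1/2}\log n$. Every estimator $\tilde H$ with values in the nonnegative measures satisfies $\mathcal R(\tilde H)\ge K^{-1}n^{-1/3}$. There is an estimator with values in $\mathcal H_2$ for which $\mathcal R(\tilde H)\le Kn^{-1/3}$.
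\end{theorem}

The last estimator is the usual threshold estimator, adjusted to satisfy the moment constraints. It is therefore rate-optimal for this criterion among genuine spectral measures, and any improvement of its rate requires negative weights.

\appendix
\section{Proofs}

For $\x\in\EE\setminus\{\bm0\}$, let $\at{\x}$ be the measure $|\x|\,\delta_{\x/|\x|}$, and put $\at{\bm0}=0$. Then $\at{\x}(g)=g(\x)$ for $g\in\Gc$. For $\x\ne\bm0$, the measure $\mu_{\at{\x}}$ is the image of $r^{-2}\dd r$ under $r\mapsto r\x$. A measure on $\simplex$ whose $p$ first moments are at most one can be completed to an element of $\Hc$ by adding atoms at the vertices. We use this without further mention.

\subsection{Proof of Theorem~\ref{thm:main}(i)}

Write $\omega=\omega_n(g)$ and $\gamma=\gamma(g)$. Let $\x\in[0,1]^p\setminus\{\bm0\}$ and take $H\ge\at{\x}$ in \eqref{eq:omega}. For $t\in[1,2]$ we have $Dg(\x,t\x)=g(\x)$, so that $|g(\x)|\le3|\av|+\sqrt2\,\|G_{\av}\|_H$ for every $\av$. Hence
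\begin{equation}
\label{eq:gamma}
 \gamma\le3n^{1/2}\omega .
\end{equation}
In particular, we may assume that $\omega>0$.

Fix $H\in\Hc$. We have $\Pr(\|\X\|>u)\le\mu_H(\|\z\|>u)\le p/u$. Since $e^{-1/x}\le x/(1+x)$, we also have, for $0<s\le1$,
\begin{equation}
\label{eq:trunc}
 \E[sX_j;\,sX_j\le T]\le s\log(1+T/s)\le\log(1+T).
\end{equation}
Put $\psi(\x)=\min(1,T/\|\x\|)^2$ and $Q(\dd\x)=\psi(\x)\Pr(\X\in\dd\x)$. Then
\[
 \int x_j\,Q(\dd\x)\le\log(1+T)+T^2\E[X_j^{-1};X_j>T]\le3L .
\]
So there exists $H^*\in\Hc$ with $H^*\ge H/2+(6L)^{-1}\int\at{\x}\,Q(\dd\x)$. Choose $\av$ with $|\av|+n^{-1/2}\|G_{\av}\|_{H^*}\le2\omega$. The function $(\x,\y)\mapsto\int_0^\infty G_{\av}(\x,t\y)^2t^{-2}\dd t$ is homogeneous of order one in each argument separately. Therefore
\begin{align}
\label{eq:QQ}
 \iiint G_{\av}(\x,t\y)^2\,t^{-2}\dd t\,Q(\dd\x)\,Q(\dd\y)&\le KL^2n\omega^2,\\
\label{eq:Qmu}
 \iint G_{\av}(\x,\z)^2\,\mu_H(\dd\z)\,Q(\dd\x)&\le KLn\omega^2 .
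\end{align}

\medskip\noindent\textit{1. Fluctuations.}
Write $Dg$ as the sum of a function bounded in absolute value by $\av\cdot(\x+\y)$ and the function $\operatorname{sign}(Dg)\,G_{\av}$. Let $h=h_1+h_2$ be the corresponding decomposition of \eqref{eq:h} into symmetric kernels. By \eqref{eq:trunc}, $\E|h_1(\X,\X')|\le KL|\av|$.

If $\|s\x\vee\bar s\y\|\le T$, then $s^2\bar s^2\le\psi(\x)\psi(\y)$. Consequently,
\[
 \E h_2(\X,\X')^2\le4\iint\!\int_0^1G_{\av}(s\x,\bar s\y)^2\,\frac{\dd s}{s^2\bar s^2}\,Q(\dd\x)\,Q(\dd\y).
\]
The substitution $t=\bar s/s$ turns the integral into the one in \eqref{eq:QQ}. The $U$-statistic with kernel $h_2$ has variance at most $(2/n)\E h_2^2$. We conclude that $\E|\hat H_n(g)-\E\hat H_n(g)|\le KL\omega$.

\medskip\noindent\textit{2. Bias.}
Call a term negligible if its absolute value is at most $K\gamma p^2L/T$. By \eqref{eq:gamma}, such a term is at most $KL\omega$. By max-stability and symmetry,
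\[
 \E\hat H_n(g)=4\int_0^1\E[s\,g(\X);\,s\|\X\|\le T]\,\Pr(\bar s\|\X\|\le T)\,\dd s-2\E[g(\X);\|\X\|\le T].
\]
By \eqref{eq:trunc}, replacing the probability by one causes a negligible error. After this replacement, integration over $s$ turns the right-hand side into
\[
 2\E[g(\X)\psi(\X);\|\X\|>T].
\]

Put $\nu(\dd\z)=2\psi(\z)\1(\|\z\|>T)\,\mu_H(\dd\z)$. This measure has total mass at most $2p/T$, and integration along rays shows that $\int g'\,\dd\nu=H(g')$ for every $g'\in\Gc$. The Poisson process almost surely has a unique point of largest norm $\|\cdot\|$. The Mecke formula therefore gives
\[
 2\E[g(\X)\psi(\X);\|\X\|>T]-H(g)=\int\E\bigl[g(\X\vee\z)\1(\|\X\|<\|\z\|)-g(\z)\bigr]\,\nu(\dd\z).
\]
The expression in brackets is at most $2\gamma\|\z\|$ in absolute value, and $\int\|\z\|\,\dd\nu\le p$. The contribution of the event $\{\|\X\|>T\}$ is thus negligible. On the complementary event, the expression equals $g(\X)-Dg(\X,\z)$. The contribution of $g(\X)$ is negligible by \eqref{eq:trunc}. By \eqref{eq:Qmu} and the Cauchy--Schwarz inequality, that of $Dg(\X,\z)$ is at most
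\[
 \iint\{\av\cdot(\x+\z)+G_{\av}(\x,\z)\}\,Q(\dd\x)\,\nu(\dd\z)\le|\av|\Bigl(1+\frac{6Lp}T\Bigr)+K\Bigl(\frac{npL}T\Bigr)^{1/2}\omega .
\]
This is bounded by $KL\omega$, which completes the proof of (i).

\subsection{Proof of Theorem~\ref{thm:main}(ii) and (iii)}

We need three preliminary facts. For a Borel function $F:\EE\to[0,1]$, define
\[
 F_k(\z_1,\ldots,\z_k)=\sum_{I\subset\{1,\ldots,k\}}(-1)^{k-|I|}\,\E F\Bigl(\X\vee\bigvee_{i\in I}\z_i\Bigr),
\]
and let $\sd(F)$ be the standard deviation of $F(\X)$. These quantities depend on the spectral measure $H$ of $\X$. The Fock space representation of Poisson functionals \citep[Theorem~1.1]{LP11} states that
\begin{equation}
\label{eq:fock}
 \sum_{k\ge1}\frac1{k!}\int F_k^2\,\dd\mu_H^{\otimes k}=\sd(F)^2 .
\end{equation}

Next, if $H\ge b\at{\x}$ for some $b>0$, then
\begin{equation}
\label{eq:atom}
 \Bigl|\int F_1\,\dd\mu_{\at{\x}}\Bigr|\le\sd(F)/b .
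\end{equation}
Indeed, write $\X=\X^*\vee bZ\x$, with $Z$ unit Fr\'echet and independent of $\X^*$, and put $\varphi(r)=\E F(\X^*\vee r\x)$. The integral equals
\[
 \int_0^\infty\E[\varphi(r)-\varphi(bZ);\,bZ<r]\,r^{-2}\dd r=b^{-1}\E[F(\X)(1-1/Z)],
\]
and $1/Z$ has mean one and variance one.

The third fact is a form of Le Cam's two-point bound.

\begin{lemma}
\label{lem:lecam}
Let $H_0\in\Hc$, and let $\sigma$ be a signed measure with $|\sigma|\le H_0$ and $\int v_j\,\dd\sigma=0$ for all $j$. For $t\in[0,1/2]$, put $H_t=H_0+t\sigma$, so that $H_t\in\Hc$ and $H_t\ge H_0/2$. Let $\beta\ge1$, and suppose that under each $H_t$,
\[
 \Bigl|\int F_1\,\dd\mu_\sigma\Bigr|\le\beta\,\{n^{-1/2}\sd(F)+n^{-1}\}
\]
for all Borel $F:\EE\to[0,1]$. Then $|\sigma(g)|\le16\beta R_n(g)$ for all $g\in\Gc$.
\end{lemma}

\begin{proof}
Let $\Phi:\EE^n\to[0,1]$ be a Borel function of the sample, let $\E_u$ denote expectation under $H_u$, and put $F^{i,u}(\x)=\E_u[\Phi\mid\X_i=\x]$. We claim that
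\[
 \E_t\Phi-\E_0\Phi=\int_0^t\sum_{i=1}^n\int F_1^{i,u}\,\dd\mu_\sigma\,\dd u ,
\]
with $F_1^{i,u}$ computed under $H_u$. First replace every coordinate of every argument of $\Phi$ by its maximum with some $\eta>0$. Then only the Poisson points with $\|\z\|>\eta$ matter. Their intensity is finite, and the formula follows by termwise differentiation of the series for a Poisson expectation; see also \citet{MZ00}. Now let $\eta\downarrow0$. The integrands are dominated by $\Pr_u(\z\not\le\X)\le\min(1,pe^{-1/\|\z\|})$, which is $\mu_{|\sigma|}$-integrable. The claim follows.

By independence, $\sum_i\sd(F^{i,u})^2\le\var_u\Phi\le1$. Hence $|\E_t\Phi-\E_0\Phi|\le2\beta t$. For $t=1/(4\beta)$, the laws of the sample under $H_0$ and $H_t$ are thus within total variation distance $1/2$. The two risks of any estimator then add up to at least $t|\sigma(g)|/2$. \qed
\end{proof}

We now prove the lower bound in (ii). As $R_n(g)=R_n(g^\circ)$, we may assume that $g=g^\circ$.

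\medskip\noindent\textit{1. Distance to the linear functions.}
Let $\x,\y\in[0,1]^p$. Apply Lemma~\ref{lem:lecam} with
\[
 \sigma=\tfrac14\bigl(\at{\x}+\at{\y}-\at{\x+\y}\bigr),\qquad H_0\ge\tfrac14\bigl(\at{\x}+\at{\y}+\at{\x+\y}\bigr).
\]
By \eqref{eq:atom}, we can take $\beta=6n^{1/2}$. With $\eta=384\,n^{1/2}R_n(g)$, we get
\begin{equation}
\label{eq:additive}
 |g(\x)+g(\y)-g(\x+\y)|\le\eta .
\end{equation}
This inequality holds for every $g\in\Gc$.

The theorem of \citet[Theorem~4.1]{KR83} concerns a real function on an algebra of sets that vanishes at $\emptyset$ and is additive on disjoint pairs up to an error $\eta$. It states that such a function is uniformly within $45\eta$ of an additive one. Hence there is $\w$ such that $\tilde g(\x)=g(\x)-\w\cdot\x$ satisfies $|\tilde g(\1_B)|\le45\eta$ for all $B$.

For $\x\in[0,1]^p$ we can write $2\x=\1_B+\x'$ with $\x'\in[0,1]^p$. By \eqref{eq:additive}, $2\gamma(\tilde g)\le46\eta+\gamma(\tilde g)$. Since $\gamma(\tilde g)$ is finite, it follows that
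\begin{equation}
\label{eq:KR}
 \gamma(g^\circ)\le\gamma(\tilde g)\le Kn^{1/2}R_n(g).
\end{equation}

\medskip\noindent\textit{2. Duality.}
Fix $H\in\Hc$ and let $\kappa$ be the infimum in \eqref{eq:omega}. We must show that $\kappa\le KL^{1/2}R_n(g)$, and we may assume that $\kappa>0$. Let $\lambda$ be the image of $s^{-2}\bar s^{-2}\dd s\,H(\dd\vv)\,H(\dd\vv')$ under $(s,\vv,\vv')\mapsto(\x,\y)=(s\vv,\bar s\vv')$. Then $\lambda$ is $\sigma$-finite and concentrated on $\{|\x|+|\y|=1\}$, and $\|G\|_H^2=\int G^2\,\dd\lambda$. Moreover, $\mu_H^{\otimes2}$ is the image of $r^{-3}\dd r\,\lambda(\dd\x,\dd\y)$ under $(r,\x,\y)\mapsto(r\x,r\y)$.

Let $\mathcal C$ be the convex set of bounded functions $c\ge0$ that vanish outside a set of finite $\lambda$-measure and satisfy $\int c^2\,\dd\lambda\le1/n$. For every $\av\in\EE$,
\[
 \kappa\le\sup_{c\in\mathcal C}\Bigl[|\av|+\int c\,\{|Dg|-\av\cdot(\x+\y)\}\,\dd\lambda\Bigr].
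\]
The expression in brackets is affine in $c$, and affine and continuous in $\av$. By the minimax theorem \citep{F53}, the minimum over the compact convex set $\{\av\in\EE:|\av|\le\kappa\}$ can be interchanged with the supremum. Writing $N_c=\max_j\int c\,(x_j+y_j)\,\dd\lambda$, we find $c\in\mathcal C$ with
\[
 \int c\,|Dg|\,\dd\lambda\ge\kappa/2+\kappa(N_c-1)_+\ge(\kappa/2)\max(1,N_c).
\]
Divide $c$ by $\max(1,N_c)$ and multiply it by the sign of $Dg$. The resulting function, again called $c$, satisfies
\begin{equation}
\label{eq:c}
 \int c^2\,\dd\lambda\le\frac1n,\qquad\max_j\int|c|\,(x_j+y_j)\,\dd\lambda\le1,\qquad\int c\,Dg\,\dd\lambda\ge\frac\kappa2 .
\end{equation}
In particular, $\int|c|\,\dd\lambda\le p$.

\medskip\noindent\textit{3. The perturbation.}
Put $\sigma_1=\int c\,(\at{\x}+\at{\y}-\at{\x\vee\y})\,\dd\lambda$, so that $\sigma_1(g)\ge\kappa/2$. Its $j$th moment is $\int c\min(x_j,y_j)\,\dd\lambda$. Since $\int_0^\infty\min(v_j,tv_j')^2t^{-2}\dd t=2v_jv_j'$, we have
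\begin{equation}
\label{eq:min}
 \|\min(x_j,y_j)\|_H^2=2 .
\end{equation}
The vector of moments of $\sigma_1$ is therefore of the form $\alpha(\bm u-\bm u')$, with $\alpha=(2/n)^{1/2}\le1$ and $\bm u,\bm u'\in[0,1]^p$. Define
\begin{align*}
 \sigma&=\tfrac15\bigl(\sigma_1-\alpha\at{\bm u}+\alpha\at{\bm u'}\bigr),\\
 H_0&\ge\tfrac15\Bigl(H+\at{\bm u}+\at{\bm u'}+\int|c|\,\bigl(\at{\x}+\at{\y}+\at{\x\vee\y}\bigr)\,\dd\lambda\Bigr).
\end{align*}
Such an $H_0\in\Hc$ exists by \eqref{eq:c}. The moments of $\sigma$ vanish and $|\sigma|\le H_0$.

We check the condition of Lemma~\ref{lem:lecam} under $H_t$. By \eqref{eq:atom}, the two atoms contribute at most $Kn^{-1/2}\sd(F)$. For the remaining part,
\[
 \int F_1\,\dd\mu_{\sigma_1}=-\int\!\int_0^\infty c(\x,\y)\,F_2(r\x,r\y)\,r^{-2}\dd r\,\dd\lambda .
\]
We have $|F_2(r\x,r\y)|\le2\Pr(r\x\not\le\X)\le2\min(1,pe^{-1/r})$. So the range $r>np$ contributes at most $2/n$, and the range $r<1/(np)$ at most $2p^2e^{-np}\le2/n$. On the range in between, apply the Cauchy--Schwarz inequality with respect to $r^{-3}\dd r\,\dd\lambda$. By \eqref{eq:fock} and the inequality $H\le10H_t$, the contribution is at most
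\[
 \Bigl(\int c^2\,\dd\lambda\int_{1/(np)}^{np}\frac{\dd r}r\Bigr)^{1/2}\Bigl(\int F_2^2\,\dd\mu_H^{\otimes2}\Bigr)^{1/2}\le K(L/n)^{1/2}\sd(F).
\]
Lemma~\ref{lem:lecam} thus applies with $\beta=KL^{1/2}$. Together with \eqref{eq:KR}, it gives
\[
 \kappa/2\le\sigma_1(g)\le5|\sigma(g)|+2\alpha\gamma(g)\le KL^{1/2}R_n(g).
\]
This proves the lower bound. The rest of (ii) follows from (i) applied to $g^\circ$.

For (iii), note that $\hat H_n^{\mathrm c}$ satisfies the moment constraints, so that
\[
 \hat H_n^{\mathrm c}(g)-H(g)=\hat H_n(g^\circ)-H(g^\circ)-\sum_jg^\circ(\ev_j)\Bigl(\int v_j\,\dd\hat H_n-1\Bigr).
\]
By (i) and \eqref{eq:min}, each factor in large parentheses has expected absolute value at most $KLn^{-1/2}$. Now use (ii) and \eqref{eq:KR}.

\subsection{Proof of Corollary~\ref{cor:sum}}

Write $g=g_\xi$. If $g(\y)\le g(\x)$, then
\[
 g(\x)\le g(\x\vee\y)\le\{g(\x)^\xi+g(\y)^\xi\}^{1/\xi}\le g(\x)+K_\xi\,g(\x)^{1-\xi}g(\y)^\xi .
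\]
As $g(\x)\le|\x|/p$, we get $|Dg(\vv,t\vv')|\le K_\xi\,p^{-1}\max(1,t)^{1-\xi}\min(1,t)^\xi$ for $\vv,\vv'\in\simplex$. With the same constant, take $a_j=K_\xi n^{-\xi}/p$. Then $G_{\av}(\vv,t\vv')=0$ unless $1/n\le t\le n$, and $\|G_{\av}\|_H^2\le2K_\xi^2\int_{1/n}^1t^{2\xi-2}\dd t$. The upper bound follows from Theorem~\ref{thm:main}(i).

For the lower bound, let $B$ have $\lfloor p/2\rfloor$ elements, and put $\x=\1_B$, $\y=\1_{B^c}$ and $H=\at{\x}+\at{\y}$. Linear functions do not contribute to $Dg(\x,t\y)$. With $q=|B|/p\in[1/3,1/2]$, there is $c_\xi>0$ such that for $0<t\le1$,
\[
 |Dg^\circ(\x,t\y)|=\{q+(1-q)t^\xi\}^{1/\xi}-q^{1/\xi}-t(1-q)^{1/\xi}\ge c_\xi t^\xi .
\]
Restrict the integral in \eqref{eq:norm} to $t\in[\tau/2,\tau]$, where $\tau\le1$. For the function $G_{\av}$ associated with $g^\circ$, this gives $\|G_{\av}\|_H\ge\tau^{-1/2}(c_\xi\tau^\xi/2-|\av|)_+$. The choices $\tau=1/n$ and $\tau=1$ yield $\omega_n(g^\circ)\ge(c_\xi/2)\max(n^{-\xi},n^{-1/2})$. Apply Theorem~\ref{thm:main}(ii).

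\subsection{Proof of Theorem~\ref{thm:system}}

\noindent\textit{1. Inequalities for random sets.}
Let $S$ and $S'$ be independent random subsets of $\{1,\ldots,p\}$ with $\Pr(j\in S)\le t$ and $\Pr(j\in S')\le t'$ for all $j$. Put $\rho=t+t'$. The definitions of $M$ and $W$ give
\begin{equation}
\label{eq:MW}
 \E f(S)\le Mt,\qquad0\le\E f(B\cup S')-f(B)\le Wt'\quad\text{for every }B .
\end{equation}
We have $Df(S,S')=f(S)f(S')-I$, where $I$ is the indicator of the event that $f(S)=f(S')=0$ and $f(S\cup S')=1$. Let $\av$ attain the minimum that defines $M$. Then $I\le(\av\cdot\1_S+\av\cdot\1_{S'})I$. Conditioning on $S$ in the first term and on $S'$ in the second, we get $\E I\le2MWtt'$. Also, $|Df(S,S')|\le f(S\cup S')$. With $\pi=\min(1,W\rho)$, it follows that
\begin{equation}
\label{eq:Df}
 \E|Df(S,S')|\le M\rho\pi,\qquad\E\bigl[|Df(S,S')|\bigm|S\bigr]\le\pi,
\end{equation}
and likewise when conditioning on $S'$.

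Let $(S_i,S_i')$, $i\le n$, be independent and identically distributed pairs, with $S_i$ distributed as $S$ and $S_i'$ as $S'$. Let $U$ be the average of $Df(S_i,S_l')$ over $i\ne l$. By \eqref{eq:Df} and the Hoeffding decomposition, $\var U\le KM\rho\pi(\pi/n+1/n^2)$. If $\pi<1/n$, then $M\rho<1/n$, and we use $\E|U-\E U|\le2M\rho\pi$ instead. In both cases,
\begin{equation}
\label{eq:U}
 \E|U-\E U|\le K(M\rho/n)^{1/2}\min(1,W\rho).
\end{equation}

\medskip\noindent\textit{2. Upper bound.}
Put $S_t=\{j:1/X_j\le t\}$, and define $S'_t$ from $\X'$ in the same way. Substitute $(t,t')=(s/u,\bar s/u)$ in the definition of $g_f$. Without the truncation, the kernel \eqref{eq:h} becomes
\[
 h_\infty(\X,\X')=2\int_0^\infty\!\!\int_0^\infty Df(S_t,S'_{t'})\,\frac{\dd t\,\dd t'}{(t+t')^3}.
\]
The truncation has no effect unless $\|\X\vee\X'\|>T$. By \eqref{eq:Df},
\[
 \E|h-h_\infty|\le2\int_0^\infty\min(MW\rho^2,2p/T)\,\rho^{-2}\dd\rho\le K(MW/n)^{1/2}.
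\]
Integrating \eqref{eq:U} against $2\rho^{-2}\dd\rho$ shows that the $U$-statistic with kernel $h_\infty$ has mean absolute deviation at most $K(MW/n)^{1/2}$.

It remains to compute its mean. Put $\phi(t)=\E f(S_t)$ and $\bar\phi(b)=2b^{-2}\int_0^b\phi(t)\,\dd t$. By max-stability, $\E Df(S_t,S'_{t'})=\phi(t)+\phi(t')-\phi(t+t')$. Direct integration gives, for $0<\eps<b$,
\begin{equation}
\label{eq:telescope}
 2\iint_{\eps<t+t'\le b}\frac{\E Df(S_t,S'_{t'})}{(t+t')^3}\,\dd t\,\dd t'=\bar\phi(\eps)-\bar\phi(b).
\end{equation}
Since $\bar\phi(0+)=\chi_f$ and $\bar\phi(\infty)=0$, we find $\E h_\infty=\chi_f$. This proves the first assertion. The estimator $0$ has risk at most $M$, so the upper bound in the second assertion follows too.

\medskip\noindent\textit{3. Lower bound.}
For the $k$-out-of-$p$ system, $g_f(\x)$ is the $k$th largest coordinate of $\x$. If $W<6$, it suffices to show that $R_n(g_f)\ge K^{-1}n^{-1/2}$. This follows from \eqref{eq:additive}, with $(\x,\y)=(\1_{\{1,\ldots,k-1\}},\ev_k)$ if $k\ge2$ and $(\x,\y)=(\ev_1,\ev_2)$ if $k=1$.

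Let $W\ge6$. Put $m=\max(1,\lfloor p/(2k)\rfloor)$ and $N=\lfloor W/6\rfloor$. Then $M/4\le m\le M\le W\le12N$ and $m(k-1)+3N\le p$. Choose pairwise disjoint sets $B_1,\ldots,B_m$ of size $k-1$ and $J_1,J_2,J_3$ of size $N$. Let $\V_0=\1_{B_i}$ with $i$ uniform on $\{1,\ldots,m\}$. For $l=1,2,3$, let $\V_l=\ev_{j_l}/U_l$ with $j_l$ uniform on $J_l$ and $U_l$ uniform on $[1,2]$. All these choices are independent. For $I\subset\{1,2,3\}$, put $\V_I=\V_0+\sum_{l\in I}\V_l$. For $0<\delta\le1$, define
\[
 \sigma=\frac{\delta m}{50}\sum_I(-1)^{3-|I|}\E\at{\V_I},\qquad H_0\ge\frac1{50}\Bigl(m\sum_I\E\at{\V_I}+\sum_j\at{\ev_j}\Bigr).
\]
The measure in parentheses has moments at most $\max(8,4m/N)+1\le49$, so $H_0\in\Hc$ exists. The moments of $\sigma$ vanish and $|\sigma|\le H_0$. We have $g_f(\V_\emptyset)=0$, and $g_f(\V_I)=\max_{l\in I}1/U_l$ otherwise. By inclusion--exclusion,
\[
 \sigma(g_f)=\frac{\delta m}{50}\,\E\min_l\frac1{U_l}\ge\frac{\delta m}{100}.
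\]

We claim that $|\int F_1\,\dd\mu_\sigma|\le K\delta(m/N)^{1/2}\sd(F)$ under every $H_t$. Up to the factor $\delta/50$, the integral equals
\[
 m\int_0^\infty\E\sum_I(-1)^{3-|I|}F_1(\V_I/\tau)\,\dd\tau .
\]
On the range $\tau\le1/N$, the function $F_1$ is integrated against eight measures, each of mass at most $m/N$ and each dominated by $100\mu_{H_t}$. The Cauchy--Schwarz inequality and \eqref{eq:fock} give the required bound.

On the range $\tau>1/N$, write the alternating sum as
\[
 F_3(\V_1/\tau,\V_2/\tau,\V_3/\tau)+F_4(\V_0/\tau,\ldots,\V_3/\tau).
\]
The second term vanishes if $k=1$. Parametrize the arguments as $\1_{B_i}/\tau_0$ and $\ev_{j_l}/\tau_l$. As reference measure, take counting measure for the indices and Lebesgue measure for $\tau_0,\ldots,\tau_3$. For each nonzero argument, its image is dominated by $100\mu_{H_t}$. With respect to the reference measure, $F_4$ and $F_3$ are integrated against the densities
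\[
 d_4=\frac{\1(\tau_0>1/N)}{(N\tau_0)^3}\prod_{l=1}^3\1(\tau_0\le\tau_l\le2\tau_0),\qquad d_3=m\int_0^\infty d_4\,\dd\tau_0 .
\]
The squared $L^2$ norm of $d_4$ is $m\int_{1/N}^\infty(N\tau)^{-3}\dd\tau=m/(2N)$. The intersection of $[\tau,2\tau]$ and $[\tau',2\tau']$ has length at most $\tau'$, and it is empty if $\tau'>2\tau$. So the squared norm of $d_3$ is at most
\[
 m^2\int_{1/N}^\infty(N\tau)^{-3}\,2\tau\,\dd\tau=2m^2/N^2\le24m/N .
\]
The claim now follows from \eqref{eq:fock}. Take $\delta=\min\{1,(N/(mn))^{1/2}\}$. Lemma~\ref{lem:lecam} with $\beta=K$ gives $R_n(g_f)\ge K^{-1}\min\{m,(mN/n)^{1/2}\}$, as required.

\subsection{Proof of Theorem~\ref{thm:rank}}

If $\eps\ge b$, the error is at most $M\le M(2W\eps)^{1/2}$. So let $\eps<b$. As the estimator is rank-based, we may take the margins to be unit Fr\'echet.

\medskip\noindent\textit{1. Empirical quantiles.}
Let $Y_{(1),j}<\cdots<Y_{(n),j}$ be the order statistics of the unit exponential variables $1/X_{l,j}$, $l>n$, and put $Y_{(0),j}=0$. With $m(t)=\max\{m:s_m\le t\}$, we have
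\[
 \hat S_{i,t}=\{j:1/X_{i,j}\le Y_{(m(t)),j}\}.
\]
Put $d(\rho)=\max_j\sup_{0\le t\le\rho}|Y_{(m(t)),j}-t|$. For $t\le\rho\le1/2$, we have $m(t)\le n\rho$ and $0\le t-s_{m(t)}\le2/n$. By R\'enyi's representation, the differences $Y_{(m),j}-s_m$, $m\le m(\rho)$, are partial sums of independent centred exponential variables with scales at most $2/n$. By Doob's inequality for the associated exponential martingales, their maximal absolute value exceeds $K\{(\rho u/n)^{1/2}+u/n\}$ with probability at most $2e^{-u}$. A union bound over $j$ gives
\begin{equation}
\label{eq:d}
 \{\E d(\rho)^3\}^{1/3}\le K(\rho\eps)^{1/2}\le K\rho,\qquad\eps\le\rho\le1/2 .
\end{equation}

Let $\E^*$ denote expectation given the second half of the sample. Under $\E^*$, the processes $(\hat S_{i,t})_t$ are independent and identically distributed. Dropping the index $i$ and writing $d=d(\rho)$, we have
\begin{equation}
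\label{eq:sandwich}
 S_{t-d}\subset\hat S_t\subset S_{t+d},\qquad0\le t\le\rho .
\end{equation}

\medskip\noindent\textit{2. Fluctuations.}
By \eqref{eq:MW}, the first term of \eqref{eq:chihat} has conditional standard deviation at most $(2/b)\{M(b+d(b))/n\}^{1/2}$. By \eqref{eq:U}, with $\rho=t+t'$,
\[
 \E^*|\hat U(t,t')-\E^*\hat U(t,t')|\le KW(M/n)^{1/2}\{\rho+2d(\rho)\}^{3/2}.
\]
Take expectations, use \eqref{eq:d} and integrate. The result is $\E|\hat\chi_f-\E^*\hat\chi_f|\le K(MW/n)^{1/2}$.

\medskip\noindent\textit{3. Bias.}
If $\hat S_{i,t}$ is replaced by $\{j:1/X_{i,j}\le t\}$, then the mean of \eqref{eq:chihat} is $\bar\phi(\eps)$, by \eqref{eq:telescope}. By \eqref{eq:Df} and \eqref{eq:telescope}, $|\bar\phi(\eps)-\chi_f|\le2MW\eps\le KM(W\eps)^{1/2}$. We have to bound the effect of this replacement on the conditional mean.

Let $F$ be a nondecreasing set function with $F(\emptyset)=0$. Fix $\rho\in[\eps,b]$ and put $q=\rho+d$. By \eqref{eq:sandwich},
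\begin{equation}
\label{eq:shift}
 \int_0^\rho|\E^*F(\hat S_t)-\E^*F(S_t)|\,\dd t\le\int_0^\rho\E^*[F(S_{t+d})-F(S_{t-d})]\,\dd t\le2d\,\E^*F(S_q).
\end{equation}
Take $F=f$ and $\rho=b$. The effect on the first term of \eqref{eq:chihat} is at most $4Mdq/b^2$, which has expectation at most $KM(W\eps)^{1/2}$.

For the second term, let $S'$ be an independent random set with conditional inclusion probabilities at most $q$, and put
\[
 F(B)=Wq\,f(B)-\E^*Df(B,S').
\]
If $f(B)=0$, then $F(B)+\E^*f(S')$ equals $\E^*f(B\cup S')$, which is nondecreasing in $B$ and at most $Wq$. If $f(B)=1$, it equals $Wq$. Hence $F$ is nondecreasing. Moreover, $F(\emptyset)=0$ and $\E^*F(S_q)\le KMWq^2$ by \eqref{eq:MW} and \eqref{eq:Df}. Apply \eqref{eq:shift} to $F$ and to $Wq\,f$, replacing the two arguments of $Df$ one after the other. We obtain
\[
 \int_0^\rho\!\!\int_0^\rho|\E^*Df(\hat S_t,\hat S'_{t'})-\E Df(S_t,S'_{t'})|\,\dd t\,\dd t'\le KMW\rho\,d\,q^2 .
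\]
By \eqref{eq:d}, the region $\rho/2<t+t'\le\rho$ contributes at most $KMW(\rho\eps)^{1/2}$ in expectation. The sum over the values $\rho=2^{-i}b>\eps$, $i\ge0$, is at most $KM(W\eps)^{1/2}$. This proves the upper bound.

\medskip\noindent\textit{4. Lower bound.}
Let $Z_0,\ldots,Z_p$ be independent unit Fr\'echet variables. The vector with coordinates $Z_0\vee b_jZ_j$ has an extreme-value copula with joint tail dependence coefficient $1/(1+\max_jb_j)$. Under the null hypothesis, let all $b_j$ equal one. Under the alternative, replace one of them, chosen uniformly at random, by $1+\delta$, where $\delta^2=\min\{1,(\log p)/(2n)\}$. The two coefficients differ by at least $\delta/6$.

Suppose that $Z_0$ and all $b_jZ_j$ are observed, which can only help. For one observation of the modified coordinate, the likelihood ratio has second moment $(1+\delta)^2/(1+2\delta)\le e^{\delta^2}$. The $\chi^2$ divergence of the alternative from the null is thus at most $(e^{2n\delta^2}-1)/p\le1$. The total variation distance is at most $1/2$, and the minimax risk is at least $\delta/24$. For the matching upper bound, note that $M=W=1$ and truncate $\hat\chi_f$ to $[0,1]$.

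\subsection{Proof of Theorem~\ref{thm:shape}}

We call $x_1/|\x|$ the angle of $\x$.

\medskip\noindent\textit{1. The signed estimator.}
Let $g(\x)=|\x|\,\1(x_1/|\x|\in B)$ with $B\subset J$. If $|\y|<|\x|/4$, then $g(\x\vee\y)=g(\x)$. Indeed, either $\y\le\x$, or $x_j<y_j<|\x|/4$ for some $j$, in which case both sides vanish. It follows that $|Dg(\x,\y)|\le5\min(|\x|,|\y|)$ for all $\x,\y$. So $\omega_n(g)\le Kn^{-1/2}$, and Theorem~\ref{thm:main}(i) applies.

\medskip\noindent\textit{2. Lower bound for nonnegative estimators.}
Divide $J$ into $N\ge4n$ intervals $I_1,\ldots,I_N$ of equal length, and let $\beta_1,\ldots,\beta_N$ be independent Bernoulli variables with mean $1/2$. Let $H$ have Lebesgue density $\beta_m$ on $I_m$ and no other mass in $(0,1)$. The moment constraints determine its atoms at $0$ and $1$, and both are at least $2/3$. Expectations now refer to the joint law of $H$ and the sample.

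Put $V(\x)=\int\max(v_1/x_1,v_2/x_2)\,H(\dd\vv)$, with partial derivatives $\dot V_j$. Given $H$, the density of $\X$ is
\[
 e^{-V(\x)}\{\dot V_1(\x)\dot V_2(\x)+\beta(\x)|\x|^{-3}\},
\]
where $\beta(\x)$ is the density of $H$ at the angle of $\x$. We have $2/3\le-x_j^2\dot V_j(\x)\le1$, whence $\dot V_1\dot V_2\ge|\x|^{-4}$.

Changing one $\beta_m$ changes $H$ by at most $1/N$ in total variation norm. Hence $V$ changes by at most $(x_1^{-1}+x_2^{-1})/N$, and $x_j^2\dot V_j$ by at most $1/N$. When $\beta_m$ is switched from $1$ to $0$, the density at $\x$ is therefore multiplied by at least
\begin{equation}
\label{eq:ratio}
 \frac{(1-2/N)^2\exp\{-(x_1^{-1}+x_2^{-1})/N\}}{1+|\x|\,\1(x_1/|\x|\in I_m)} .
\end{equation}

Put $u=n^{1/3}$. Let $\Omega$ be the event that no interval contains two observed angles, that $\sum_{i,j}1/X_{i,j}\le N$, and that at most $32n/u$ observations have $|\X_i|>u$. The density of the angle is bounded on $J$, uniformly in $N$ and $H$, so the first two conditions hold with probability tending to one as $N\to\infty$. Since $\Pr(|\X|>u)\le4/u$, the third fails with probability at most $1/8$. Thus $\Pr(\Omega)\ge3/4$ for large $N$.

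Call $m$ exceptional if $I_m$ contains the angle of an observation with $|\X_i|>u$, and ordinary otherwise. The bound \eqref{eq:ratio} holds for all values of the other Bernoulli variables. So on $\Omega$, for every ordinary $m$,
\[
 \Pr(\beta_m=0\mid\X_1,\ldots,\X_n)\ge1/(Ku).
\]

Let $\tilde H$ be nonnegative, and put $\eta=\mathcal R(\tilde H)$ and $w_m=\tilde H(I_m)$. Taking for $B$ the union of the intervals with $\beta_m=0$, we get $\E\sum_mw_m(1-\beta_m)\le\eta$. Since $w_m\ge0$, conditioning on the sample yields
\[
 \E\Bigl[\sum_{m\text{ ordinary}}w_m;\,\Omega\Bigr]\le Ku\eta .
\]
For any fixed signs, $\E|\sum_m\pm\{w_m-H(I_m)\}|\le2\eta$. Averaging over the signs and using Khintchine's inequality, we find $\E(\sum_mw_m^2)^{1/2}\le K\eta+N^{-1/2}$. By the Cauchy--Schwarz inequality,
\[
 \E\Bigl[\sum_{m\text{ exceptional}}w_m;\,\Omega\Bigr]\le(32n/u)^{1/2}(K\eta+N^{-1/2}).
\]
On the other hand, $H(J)\le1/3$ and $\E H(J)=1/6$, so that $\E[\tilde H(J);\Omega]\ge1/12-\eta$. Letting $N\to\infty$ gives $1/12\le Kn^{1/3}\eta$.

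\medskip\noindent\textit{3. A spectral measure attaining the rate.}
Again with $u=n^{1/3}$, let $\check H$ put mass $u/n$ at the angle of each observation that has $|\X_i|>u$ and angle in $J$. For $B\subset J$, let $C_B$ be the set of $\x$ with $|\x|>u$ and angle in $B$. Then $\mu_H(C_B)=H(B)/u$, and both coordinates of any point of $C_B$ exceed $u/3$.

The number of Poisson points with $\|\z\|>u/3$ has mean at most $6/u$. Unless there are at least two of them, $\1(\X\in C_B)$ equals the number of points in $C_B$. Hence $|\Pr(\X\in C_B)-H(B)/u|\le K/u^2$, and
\[
 \E|\check H(B)-H(B)|\le K/u+K(u/n)^{1/2}\le Kn^{-1/3}.
\]
By integration over level sets, the same bound holds for $m_j=\int v_j\,\dd\check H$ as an estimator of $\int_Jv_j\,\dd H\le1$. Divide $\check H$ by $m=\max(1,m_1,m_2)$ and complete it with atoms at the vertices. The result belongs to $\mathcal H_2$. Its mass on $B$ differs from $\check H(B)$ by at most $2(m-1)$, which has expectation at most $Kn^{-1/3}$.

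\end{document}
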